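# The Optimal Tradeoff between Local and Global Learning over Constrained Output

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting $c$ constrained binary outputs, with $d$ features each, from $m$ globally separable examples. The best known bounds on the error per output are of order $\epsilon_{\rm opt}+d/m$ for independently learned classifiers and $cd/m$ for inference based training. We prove a bound of order

$$\frac dm+\frac1c\sum_{t=1}^c\min\Big\{\kappa_t,\frac{cd}{m}\Big\},$$

where $\kappa_t$ is the probability that a reference set of local classifiers gets at least $t$ outputs wrong. Up to constants, this bound is never worse than either earlier one, can improve on both by a factor of $c$, and is minimax optimal for every sequence $(\kappa_t)$. The learner does not know the sequence, and it also attains the optimal rate for predicting the whole output. None of the three standard learning schemes attains the new bound.

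## 1 Introduction

A system that labels the arguments of a verb, or the parts of a scene, makes many small decisions that must fit together. Its local classifiers often violate the constraints of the task, and inference then repairs their output. A repair may change one decision or nearly all of them. This paper shows how the sizes of the repairs govern the number of examples needed for learning.

Punyakanok *et al.* [2005] compared three schemes for such problems. *Learning only* (LO) ignores the constraints, *learning plus inference* (L+I) enforces them at prediction time, and *inference based training* (IBT) also uses them in training. For local learning they bounded the error per output by $\epsilon_{\rm opt}+\tilde O(\sqrt{d/m})$, where $\epsilon_{\rm opt}$ is the best local error. Their main bound, Corollary 6.4, states that on globally separable data IBT has error at most

$$\sqrt{\frac{32\,(cd\log(em/cd)+c^2d+\log(4/\delta))}{m}}. \tag{1}$$

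Both bounds have since been sharpened. The optimal rate for a single binary classifier is known at every value of $\epsilon_{\rm opt}$ [Mathiasen *et al.*, 2026]. Daniely and Shalev-Shwartz [2014] used compression to remove the dependence of global linear learning on the number of feasible outputs. Stable compression and scenario optimization improve this to the optimal whole-output error $O((cd+\log(1/\delta))/m)$ [Bousquet *et al.*, 2020; Fatemi *et al.*, 2026]. Other work gives factor-graph bounds [Cortes *et al.*, 2016; Bello *et al.*, 2019], conditions under which decomposed training is exact [Samdani and Roth, 2012], and analyses of constraints imposed at prediction time [Wang *et al.*, 2023; Nishino *et al.*, 2024]. Without margin assumptions, the best guarantee we know of for the error per output is the better of the two separate rates:

$$O\big(\min\{\epsilon_{\rm opt}+d/m,\ cd/m\}\big). \tag{2}$$

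In this paper we improve (2) by up to a factor of $c$ and prove a matching lower bound. For example, if each example needs at most $r$ repairs, the error per output is $O((r+1)d/m)$, even when every example needs a repair. For the random constraints used in the experiments of Punyakanok *et al.*, the optimal error is $\Theta(d\log c/m)$ when $c$ is large and $m\ge cd$.

Section 2 fixes the setting and Section 3 describes the learner. Section 4 states the main theorem. Section 5 constructs problems showing that it is optimal and that LO, L+I and IBT cannot match it. Section 6 proves the theorem and applies it to random constraints.

## 2 Background

An example is a pair $z=(x,y)$ with $y$ in a known set $\mathcal C\subseteq\{0,1\}^c$. We write $|v|$ for the $\ell_1$ norm of a vector, $[c]=\{1,\dots,c\}$, and $(s)_+=\max\{s,0\}$. A predictor $f$ has *error per output* and *whole-output error*

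$$\epsilon_H(f)=\frac1c\,\mathbb E|f(x)-y|,\qquad \epsilon_{01}(f)=\Pr(f(x)\ne y).$$

The *local model* is a product $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_c$ of binary classes, each of VC dimension at most $d$, where $d\ge1$. The *global model* consists of the classifiers

$$h_w(x)=\operatorname*{argmax}_{y\in\mathcal C}\ w\cdot\Phi(x,y),\qquad w\in\mathbb R^D,$$

where $D\ge cd$. The feature map $\Phi$ is arbitrary, so features may couple several outputs.

The setting of (1), which we call the *standard model*, is the special case

$$x=(x_1,\dots,x_c)\in(\mathbb R^d)^c,\qquad w\cdot\Phi(x,y)=\sum_i y_i\,w_i\cdot x_i,\qquad D=cd.$$

Its local classifiers are $g_w(x)=(\mathbf 1[w_i\cdot x_i>0])_{i\le c}$. Here LO outputs some $g_w$, while L+I and IBT output some $h_w$.

Throughout, $K$ denotes an absolute constant that may change from line to line. We make the usual measurability assumptions.

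## 3 Learning

The learner is built from three steps, which use an integer *repair budget* $r\in\{0,\dots,c\}$.

**Learning Local Classifiers:** Given a sample $S$, choose by a fixed deterministic rule

$$g_S\in\operatorname*{argmin}_{g\in\mathcal G}\sum_{(x,y)\in S}(|g(x)-y|-r)_+ . \tag{3}$$

The first $r$ mistakes on each example are free, since they will be left to the global classifier.

**Learning a Global Classifier:** Let $h_S=h_w$, where $w$ has minimum Euclidean norm subject to

$$w\cdot(\Phi(x,y)-\Phi(x,y'))\ge1\quad\text{for all }(x,y)\in S,\ y'\in\mathcal C\setminus\{y\}. \tag{4}$$

**Limiting Repairs:** The global prediction is accepted only if it is close to a vote of local classifiers. This limits the damage that a global mistake can cause.

Figure 1(a) combines these steps. Figure 1(b) chooses the budget and returns a predictor whose outputs always lie in $\mathcal C$.

> **(a) Algorithm REPAIR$(r)$**
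>
> INPUT: $8n$ examples, split into blocks $S_1,\dots,S_8$ of size $n$.
>
> 1. Let $\bar g$ be the coordinatewise majority of $g_{S_1},\dots,g_{S_7}$, and let $h=h_{S_8}$.
> 2. Output $f$, where $f(x)=h(x)$ if $|h(x)-\bar g(x)|\le9r$, and $f(x)=\bar g(x)$ otherwise.
>
> **(b) Algorithm ADAPTIVEREPAIR**
>
> INPUT: $z_1,\dots,z_m$ with $m\ge16$. Put $M=8\lfloor m/16\rfloor$.
>
> 1. Let $B_r$ be the minimum value in (3) on $z_1,\dots,z_{2M}$. Let $\hat r$ be the least $r$ with $B_r\le(r+1)D$.
> 2. Let $F_{r,t}$ be the distribution of the output of REPAIR$(r)$ on $M$ draws with replacement from $z_1,\dots,z_t$. Let $F_r$ be the uniform mixture of $F_{r,M},\dots,F_{r,2M-1}$.
> 3. Put $v(x)=\mathbb E_{f\sim F_{\hat r}}f(x)$. Output $\hat f(x)\in\operatorname{argmin}_{y\in\mathcal C}|v(x)-y|$.

Figure 1: Learning with a fixed and with an adaptive budget. The budget $\hat r$ exists because $B_c=0$. The last step is ordinary inference with local scores $2v_i(x)-1$.

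## 4 Claims

A distribution is *globally separable* if there is a $w$ such that, almost surely, $y$ is the unique maximizer of $w\cdot\Phi(x,\cdot)$ over $\mathcal C$. We then say that $w$ *separates* it. No margin is assumed.

We measure the difficulty of the local problems by the *repair profile* of a local predictor $g\in\mathcal G$:

$$\kappa_t(g)=\Pr(|g(x)-y|\ge t),\qquad t=1,\dots,c.$$

The profile refines both measures of difficulty used by Punyakanok *et al.* Their parameter $\kappa$ is $\kappa_1(g_w)$ for the target $w$, and $\epsilon_{\rm opt}=\inf_g\frac1c\sum_t\kappa_t(g)$. Define

$$\Psi(m)=\inf_{g\in\mathcal G}\ \frac1c\sum_{t=1}^c\min\Big\{\kappa_t(g),\frac Dm\Big\}.$$

**Theorem 4.1** *For every $\mathcal C$, every globally separable distribution, every $m\ge16$ and every $\delta\in(0,1/2]$, the output of ADAPTIVEREPAIR on $m$ independent examples satisfies, with probability at least $1-\delta$, both*

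$$\epsilon_H(\hat f)\le K\Big(\Psi(m)+\frac{d+\log(1/\delta)}m\Big)\qquad\text{and}\qquad \epsilon_{01}(\hat f)\le K\,\frac{D+\log(1/\delta)}m .$$

The second inequality is the known optimal replacement for (1). The first is new, as is obtaining both with one predictor. Integrating over $\delta$ gives $\mathbb E\,\epsilon_H(\hat f)\le K(\Psi(m)+d/m)$.

In the standard model, the theorem and the lower bounds below have three consequences.

1. Since $\Psi(m)\le\min\{\epsilon_{\rm opt},cd/m\}$, the theorem implies (2). The gain comes from taking the minimum separately for each repair size.
2. If some local predictor makes at most $r$ mistakes on each example, then $\Psi(m)\le rd/m$.
3. For $m\le cd/\kappa_1$, the minimax rate for a given profile is the rate of local learning. Thus, in the worst case, constraints give at most a constant-factor gain before $cd/\kappa_1$ examples. This quantifies the dependence on separability asserted in Claim 4.1 of Punyakanok *et al.*

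## 5 Synthetic Problems

This section uses the standard model with $c\ge3$ and $d\ge2$. Put $a=\lfloor c/3\rfloor\ge c/5$. Split the output into three blocks $u,s,q\in\{0,1\}^a$, fix any remaining coordinates to zero, and let

$$\mathcal C^\star=\{(u,s,q): q=(\max_i u_i)\,s\}.$$

All inputs below have zero features outside the blocks $u$ and $s$. For any $w$, inference therefore sets each coordinate of $u$ or $s$ that has a nonzero score according to the sign of that score. If all these scores are nonzero, the maximizer is unique, and it differs from $g_w(x)$ exactly at the ones of $q$.

Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis of $\mathbb R^d$, and let the $\xi_{ik}$ be independent uniform signs. Labels are generated by the target $w^\xi$, which has weight $\mathbf e_0+\sum_{k\ge1}\xi_{ik}\mathbf e_k$ at $u_i$ and weight $\mathbf e_0$ elsewhere. The *default input* $x^0$ has feature $-\mathbf e_0$ throughout $u$ and $s$, and its label is zero. We describe other inputs by their changes from $x^0$. Any unassigned probability goes to $x^0$.

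As in the classical lower bound of Ehrenfeucht *et al.* [1989], we hide information in rare inputs. An input of probability $1/(2m)$ is absent from the sample with probability at least $1/2$.

### 5.1 Arbitrary Learners

**Theorem 5.1** *Fix $m\ge1$ and $1\ge\kappa_1\ge\dots\ge\kappa_c\ge0$, and put $\psi=\frac1c\sum_t\min\{\kappa_t,cd/m\}$. Consider the distributions with constraint $\mathcal C^\star$ that are separated by some $w$ with $\kappa_t(g_w)\le\kappa_t$ for all $t$. For any learner, the supremum $L$ of its expected error per output over these distributions satisfies*

$$L\ge K^{-1}\min\{1,\ d/m+\psi\}.$$

**Proof:** First, for each $1\le k\le\min\{d-1,m\}$, give probability $1/(2m)$ to the input with $\mathbf e_k$ throughout block $u$. No repairs occur. If this input is unseen, its $u$-label is uniform and independent of the sample. Averaging over $\xi$ gives

$$L\ge\frac{\min\{d-1,m\}}{4m}\cdot\frac a{2c}\ge\frac1{80}\min\{1,d/m\}. \tag{5}$$

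For a second family, take $N=\min\{a(d-1),m\}$ distinct pairs $(i_j,k_j)\in[a]\times[d-1]$, and let

$$t_j=|\{t\le a:\kappa_t\ge j/(2m)\}|.$$

Input $j$ has $\mathbf e_{k_j}$ at $u_{i_j}$ and $\mathbf e_0$ at $s_1,\dots,s_{t_j}$, and it has probability $1/(2m)$. It needs either $0$ or $t_j$ repairs. Since $t_j\ge t$ implies $j\le2m\kappa_t$, the profile condition holds.

The labels $q_1,\dots,q_{t_j}$ of input $j$ all equal one fair bit, which no other input reveals. Hence

$$L\ge\frac1{8cm}\sum_jt_j=\frac1{8cm}\sum_{t\le a}\min\{N,\lfloor2m\kappa_t\rfloor\}.$$

Each term of the last sum is at least $\frac1{10}\min\{cd,m\kappa_t\}-1$. The profile is nonincreasing and $a\ge c/5$, so $L\ge\psi/400-1/(8m)$. By (5), $1/(8m)\le10L$. Thus $L\ge\psi/4400$, which together with (5) proves the theorem. ■

### 5.2 The Three Schemes

The next result shows that a better analysis of LO, L+I or IBT could not give Theorem 4.1. Ties in inference may be broken by any rule that depends on the test input only through its local scores.

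**Theorem 5.2** *Let $m\ge c^2d$. There is a family of globally separable distributions with constraint $\mathcal C^\star$ and $\Psi(m)\le d/m$ such that:*

1. *every $g_w$ has $\epsilon_H(g_w)\ge cd/(4m)$ on every member;*
2. *every learner that outputs some $h_{\hat w}$ has $\mathbb E\,\epsilon_H(h_{\hat w})\ge cd/(800m)$ on some member.*

**Proof:** The distribution indexed by $\xi$ uses the following inputs.

- For $i\in[a]$, the input $x^i$ has $\mathbf e_0$ at $u_i$. Each of $x^0,\dots,x^a$ receives probability $1/(4(a+1))$.
- The input $x^*$ has $\mathbf e_0$ at $u_1$ and $s_1$. It has probability $1/4$.
- For $i\in[a]$ and $k\in[d-1]$, the input $x^{ik}$ has $\mathbf e_0-2\xi_{ik}\mathbf e_k$ at $u_i$ and $\mathbf e_0$ throughout $s$. It has probability $1/(2m)$, and its label is $u=\mathbf 0$, $s=\mathbf 1$, $q=\mathbf 0$.

Only $x^*$ needs a repair, and only at $q_1$. Therefore $\Psi(m)\le d/m$. Every $g_w$ is wrong at this position, so $\epsilon_H(g_w)\ge1/(4c)\ge cd/(4m)$.

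For the second part, draw $\xi$ uniformly and condition on the sample and the learner's output. Let $\hat w_i$ be the learned weight at $u_i$, and let $U_i$ count the unseen inputs $x^{ik}$. Their signs are still uniform.

Suppose $\hat w_i\cdot\mathbf e_0\le0$. Then $u_i$ is predicted wrongly on $x^0$ or on $x^i$. Indeed, if this product is negative, both predictions are wrong. If it is zero, the two inputs have the same scores but different labels at $u_i$. The contribution to $c\,\epsilon_H$ is at least $1/(8a)\ge aU_i/(8m)$.

Suppose instead that $\hat w_i\cdot\mathbf e_0>0$. On each unseen $x^{ik}$, the score at $u_i$ is positive with conditional probability at least $1/2$. In that event inference predicts equal blocks $s$ and $q$, and so makes at least $a$ mistakes. The expected contribution is at least $aU_i/(4m)$.

These contributions involve distinct pairs of an input and a coordinate, so they add. Since $\mathbb EU_i\ge(d-1)/2$,

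$$c\,\mathbb E\,\epsilon_H\ge\frac{a^2(d-1)}{16m}\ge\frac{c^2d}{800m}.\qquad■$$

## 6 Bounds

We first control the mistakes of the local vote beyond a multiple of the budget. We then add the global classifier and choose the budget.

In Sections 6.1 and 6.2, $r$ is fixed, $Q$ is a finitely supported distribution of examples, and blocks are independent draws from $Q^n$. Put

$$b_r(Q)=\inf_{g\in\mathcal G}\mathbb E_Q(|g(x)-y|-r)_+,\qquad W_g(z)=\{i:g_i(x)\ne y_i\}.$$

### 6.1 Local Classifiers

Votes of independent empirical minimizers are known to remove logarithmic factors in binary classification [Aden-Ali *et al.*, 2024; Rawal and Zhivotovskiy, 2026]. From Aden-Ali *et al.* we take the idea of localizing according to the distribution of the learner's mistakes at a fixed example. Mathiasen *et al.* [2026] use localized Rademacher averages in a related way. Our loss couples all the outputs, so we localize to a separate set of outputs for each example.

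**Lemma 6.1** *Fix maps $z\mapsto T(z)\subseteq[c]$ and $z\mapsto\alpha(z)\in[0,1]$, and let $\ell_g(z)=\alpha(z)(|W_g(z)\cap T(z)|-r)_+$. Then*

$$\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb E_Q\ell_g-\frac1n\sum_{j=1}^n\ell_g(z_j)\Big)\le K\sqrt{\frac{cd}n\,\mathbb E_Q[\alpha^2|T|]}.$$

**Proof:** Let the $\sigma_j$ be independent uniform signs. For $V\subseteq\{0,1\}^n$ of VC dimension at most $d$ and $\beta\in\mathbb R^n$, we have the standard bound

$$\mathbb E\max_{v\in V}\sum_j\sigma_j\beta_jv_j\le K\sqrt d\,\|\beta\|_2. \tag{6}$$

Indeed, under the probability weights $\beta_j^2/\|\beta\|_2^2$, the set $V$ has $L_2$ covering numbers at most $(2/\eta)^{Kd}$ at each scale $\eta\in(0,1)$. Dudley's entropy integral then gives (6) [Vershynin, 2018, Chapter 8].

By symmetrization, the left side of the lemma is at most $\frac2n\mathbb E\sup_g\sum_j\sigma_j\ell_g(z_j)$. Applying a 1-Lipschitz map to each coordinate cannot increase a Rademacher average [Shalev-Shwartz and Ben-David, 2014, Chapter 26]. We use this for the maps $s\mapsto(s-\alpha(z_j)r)_+$. With $\beta_{ij}=\alpha(z_j)\mathbf 1[i\in T(z_j)]$, the resulting upper bound is

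$$\frac2n\sum_{i=1}^c\mathbb E\sup_{g}\sum_j\sigma_j\beta_{ij}\mathbf 1[i\in W_g(z_j)].$$

The mistake patterns at output $i$ have VC dimension at most $d$. By (6) and Cauchy–Schwarz, the last expression is at most

$$\frac Kn\,\mathbb E\sqrt{cd\sum_j\alpha(z_j)^2|T(z_j)|}.$$

Jensen's inequality finishes the proof. ■

The next lemma turns control on every set of outputs into control of a vote.

**Lemma 6.2** *Let $W$ be a random subset of $[c]$, and suppose $\Gamma\ge0$ satisfies*

$$\mathbb E(|W\cap T|-r)_+\le\sqrt{\Gamma|T|}\quad\text{for all }T\subseteq[c].$$

*Let $\bar W$ consist of the elements that lie in at least four of seven independent copies $W^1,\dots,W^7$. Then $\mathbb E(|\bar W|-8r)_+\le1200\,\Gamma$.*

**Proof:** The union of any four copies contains $\bar W$. If $\Gamma=0$, then $|\bar W|\le4r$ almost surely, so assume $\Gamma>0$.

Order the coordinates so that $p_k=\Pr(k\in W)$ is nonincreasing. The hypothesis with $T=[k]$ and a union bound give

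$$p_k\le\frac rk+\sqrt{\frac\Gamma k},\qquad \Pr(k\in\bar W)\le35p_k^4. \tag{7}$$

If $\Gamma\ge r$, then $p_k\le\min\{1,2\sqrt{\Gamma/k}\}$, and

$$\mathbb E|\bar W|\le35\int_0^\infty\min\{1,16\Gamma^2/s^2\}\,ds=280\,\Gamma.$$

Now let $0<\Gamma<r$. Put $\tau=\sqrt{r^3/\Gamma}\ge r\ge1$ and $T=\{k\in[c]:k\le\tau\}$. Outside $T$, (7) gives

$$\mathbb E|\bar W\setminus T|\le280\sum_{k>\tau}\Big(\frac{r^4}{k^4}+\frac{\Gamma^2}{k^2}\Big)\le560\Big(\frac{r^4}{\tau^3}+\frac{\Gamma^2}\tau\Big)\le1120\,\Gamma.$$

Let $N$ be the median of the seven numbers $|W^j\cap T|$. Using the four smallest, we get $|\bar W\cap T|\le4N$. Markov's inequality and independence give $\Pr(N>r+s)\le35\,\Gamma^2\tau^2/s^4$. Therefore

$$\mathbb E(N-2r)_+\le\int_r^\infty\frac{35\,\Gamma^2\tau^2}{s^4}\,ds=\frac{35}3\,\Gamma.$$

The claim follows from $(|\bar W|-8r)_+\le4(N-2r)_++|\bar W\setminus T|$. ■

**Theorem 6.3** *The vote $\bar g$ in REPAIR$(r)$ satisfies*

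$$\mathbb E(|\bar g(x)-y|-8r)_+\le K\big(b_r(Q)+cd/n\big),$$

*where the expectation is over the blocks and an independent test example. No separability is required.*

**Proof:** For fixed $z$ and nonempty $T$, let

$$\mu(z,T)=\mathbb E_S(|W_{g_S}(z)\cap T|-r)_+.$$

Choose $T(z)$ to maximize $\mu(z,T)^2/|T|$, and call the maximum $\Gamma(z)$. Set $\alpha(z)=\mu(z,T(z))/|T(z)|\in[0,1]$.

These maps depend on the distribution of $g_S$ but not on the realized sample, so Lemma 6.1 applies to them. By construction,

$$\mathbb E_S\,\ell_{g_S}(z)=\Gamma(z)=\alpha(z)^2|T(z)|.$$

Also $\ell_g(z)\le(|g(x)-y|-r)_+$. By (3), the empirical mean of $\ell_{g_S}$ therefore has expectation at most $b_r(Q)$. Writing $\gamma=\mathbb E_Q\Gamma$, Lemma 6.1 yields

$$\gamma\le b_r(Q)+K\sqrt{\gamma\,cd/n}.$$

Hence $\gamma\le2b_r(Q)+K^2cd/n$. For each $z$, the random set $W_{g_S}(z)$ satisfies the hypothesis of Lemma 6.2 with $\Gamma(z)$. Apply that lemma and average over $z$. ■

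### 6.2 Adding the Global Classifier

**Corollary 6.4** *If $Q$ is globally separable, the output $f$ of REPAIR$(r)$ satisfies, under $Q$,*

$$\mathbb E\,\epsilon_H(f)\le\frac Kc\Big(b_r(Q)+\frac{cd+rD}n\Big),\qquad \mathbb E\,\epsilon_{01}(f)\le K\Big(\frac{b_r(Q)}{r+1}+\frac Dn\Big).$$

**Proof:** We first recall the support vector argument of Vapnik and Chervonenkis [1974]. On $n+1$ examples, (4) is feasible by scaling a separator. By the optimality conditions and Carathéodory's theorem, its solution is a nonnegative combination of at most $D$ active constraint vectors. Deleting an example that supplies none of these vectors leaves the solution unchanged, and that example is classified correctly. Exchangeability gives $\mathbb E\,\epsilon_{01}(h)\le D/(n+1)$.

At a test example, put $N=|\bar g(x)-y|$ and $U=(N-8r)_+$. If $h(x)=y$, then $f$ errs only when $N\ge9r+1$. In that case $|f(x)-y|=N\le9U$ and $U\ge r+1$. If $h(x)\ne y$, then $|f(x)-y|\le N+9r\le U+17r$. Thus

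$$|f(x)-y|\le9U+17r\,\mathbf 1[h(x)\ne y],\qquad \mathbf 1[f(x)\ne y]\le\frac U{r+1}+\mathbf 1[h(x)\ne y].$$

Take expectations, and use Theorem 6.3 and $cd\le D$. ■

### 6.3 Proof of Theorem 4.1

We pass to high probability by the averaging method of Aden-Ali *et al.* [2023]. Resampling supplies the leave-one-out bound that the method needs. Hanneke and Shaeiri [2026] also combine resampling with prefixes of the sample.

Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$. Each of the inequalities

$$\sum_tX_t\le2\sum_t\mu_t+\lambda,\qquad\sum_t\mu_t\le2\sum_tX_t+2\lambda \tag{8}$$

fails with probability at most $e^{-\lambda}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{X_t}\le e^{2\mu_t}$ and $\mathbb Ee^{-X_t}\le e^{-\mu_t/2}$.

**A fixed budget.** Fix $r$ and one of the two losses, both of which lie in $[0,1]$. For $M\le t<2M$, let $Q_t$ be the empirical distribution of $z_1,\dots,z_{t+1}$. It is almost surely separable, and $b_r(Q_t)\le B_r/M$. By Corollary 6.4, REPAIR$(r)$ trained on $M$ draws from $Q_t$ has expected $Q_t$-loss at most $A_r$, where

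$$A_r=K\,\frac{B_r+rD+cd}{cM}\ \text{ for }\epsilon_H,\qquad A_r=K\,\frac{B_r/(r+1)+D}M\ \text{ for }\epsilon_{01}.$$

Let $X_t$ be the mean loss of $F_{r,t}$ on $z_{t+1}$. Let $\mathcal F_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the ordered examples $z_{t+1},\dots,z_{2M}$. These $\sigma$-fields increase as $t$ decreases, and $X_t$ is $\mathcal F_t$-measurable. By exchangeability, $\mathbb E[X_t\mid\mathcal F_{t+1}]$ is the average leave-one-out loss of the resampled learner on $z_1,\dots,z_{t+1}$.

The $M$ draws from $Q_t$ avoid a given index with probability $(1-\frac1{t+1})^M\ge1/e$. Conditioned on this event, they are independent uniform draws from the other indices. Since losses are nonnegative,

$$\mathbb E[X_t\mid\mathcal F_{t+1}]\le eA_r.$$

In the forward direction, $\mathbb E[X_t\mid z_1,\dots,z_t]$ is the true risk of $F_{r,t}$. Apply the first inequality of (8) backward in time and the second forward. With probability at least $1-2e^{-\lambda}$, the risk of $F_r$ is at most $4eA_r+4\lambda/M$.

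**All budgets.** Put $\lambda_0=\log(10/\delta)$ and use $\lambda=\lambda_0+r$ for budget $r$. The total failure probability over both losses and all budgets is at most $0.4\,\delta\sum_{r\ge0}e^{-r}<0.7\,\delta$. Since $r\le rD/c$ and $r\le D$, we obtain, simultaneously for all $r$,

$$\epsilon_H(F_r)\le\frac KM\Big(\frac{B_r+rD}c+d+\lambda_0\Big),\qquad \epsilon_{01}(F_r)\le\frac KM\Big(\frac{B_r}{r+1}+D+\lambda_0\Big). \tag{9}$$

**The chosen budget.** We have $B_{\hat r}\le(\hat r+1)D$ and $M\ge m/4$. So (9) gives the claimed whole-output bound for $F_{\hat r}$. We also have

$$B_{\hat r}+\hat rD\le3(B_r+rD)\quad\text{for every }r. \tag{10}$$

To see this, note that the left side is at most $(2\hat r+1)D$. For $r>\hat r$, this is at most $2rD$. For $r<\hat r$, it is at most $3\hat rD<3B_{\hat r-1}\le3B_r$, by the minimality of $\hat r$.

For any $g$, the profile is nonincreasing and $\mathbb E(|g(x)-y|-r)_+=\sum_{t>r}\kappa_t(g)$. This gives the following form of the variational formula for conditional value at risk [Rockafellar and Uryasev, 2000]:

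$$\sum_t\min\{\kappa_t(g),D/m\}=\min_{0\le r\le c}\big\{\mathbb E(|g(x)-y|-r)_++rD/m\big\}.$$

Fix $g$ and $r$, independently of the sample, for which the expression being minimized is at most $c(\Psi(m)+1/m)$. By (8), with probability at least $1-\delta/10$,

$$B_r\le4M\,\mathbb E(|g(x)-y|-r)_++c\lambda_0.$$

Together with (9) and (10), this gives the claimed bound on $\epsilon_H(F_{\hat r})$.

**Inference.** Since $y$ is binary and lies in $\mathcal C$,

$$|\hat f(x)-y|\le2|v(x)-y|=2\,\mathbb E_{f\sim F_{\hat r}}|f(x)-y|.$$

If $\Pr_{f\sim F_{\hat r}}(f(x)\ne y)<1/2$, then $|v_i(x)-y_i|<1/2$ for every $i$, and so $\hat f(x)=y$. The last step of the algorithm therefore at most doubles each error. ■

### 6.4 Random Constraints

In the standard model, the constraint itself can force repairs to be small. A *subcube* is a subset of $\{0,1\}^c$ obtained by fixing some coordinates. Let $\rho(\mathcal C)$ be the largest dimension of a subcube that contains exactly one point of $\mathcal C$.

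**Corollary 6.5** *In the standard model, for every globally separable distribution,*

$$\mathbb E\,\epsilon_H(\hat f)\le K\Big(\frac dm+\frac{\rho(\mathcal C)}c\min\Big\{1,\frac{cd}m\Big\}\Big).$$

**Proof:** Let $w$ separate the distribution. Changing any coordinates of $y$ to agree with $g_w(x)$ cannot lower the score. So $y$ is the only feasible point in the smallest subcube containing $y$ and $g_w(x)$. Hence $\kappa_t(g_w)=0$ for $t>\rho(\mathcal C)$, and Theorem 4.1 applies. ■

For instance, a constraint given by $k$ parity checks has $\rho\le k$. The proof also shows that for $r=\rho(\mathcal C)$, any separator $w$ of a block gives a minimizer $g_w$ of (3). REPAIR$(r)$ then needs only eight runs of max-margin IBT.

Punyakanok *et al.* generated their synthetic constraints by declaring a random half of the outputs feasible. For such constraints, and for much sparser ones, Corollary 6.5 is optimal at every sample size.

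**Corollary 6.6** *Let $2^{-c/4}\le p\le1/2$ with $p2^c$ an integer, and let $\mathcal C$ be a uniformly random set of $p2^c$ outputs. With probability tending to one as $c\to\infty$, the following holds for all $d\ge2$ and $m\ge1$. In the standard model, the minimax expected error per output over globally separable distributions is*

$$\Theta\left(\min\left\{1,\ \frac dm+\frac{\log(c/p)}c\min\Big\{1,\frac{cd}m\Big\}\right\}\right).$$

**Proof:** Put $\ell=\log_2(c/p)$ and take $c$ large. First include each output in $\mathcal C$ independently with probability $p$. The size $p2^c$ is a mode of the binomial distribution, so it has probability at least $1/(2^c+1)$. It therefore suffices to establish the following two properties with failure probability $o(2^{-c})$ in the independent model.

*(i) $\rho(\mathcal C)\le\lceil\ell\rceil+2\le c/3$.* Every subcube of dimension $\lceil\ell\rceil+2$ meets $\mathcal C$, except with probability at most $3^ce^{-4c}$. Every larger subcube then contains at least two feasible points.

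*(ii) Fix $\lfloor c/k\rfloor$ disjoint blocks of $k=\lfloor\ell\rfloor-4\ge\ell/2$ coordinates. For each block, some subcube with exactly that block free contains just two feasible points, and they differ throughout the block.* A given such subcube has this property with probability

$$2^{k-1}p^2(1-p)^{2^k-2}\ge2^{k-1-5c/8},$$

because $1-p\ge4^{-p}$ and $p2^k\le c/16$. Each block has $2^{c-k}$ disjoint subcubes. So (ii) fails with probability at most $c\exp(-2^{3c/8-1})$.

The upper bound follows from (i) and Corollary 6.5, and it is trivial for $m<16$.

For the lower bounds, use the target $w_i=\mathbf e_0+\sum_{j\ge1}\xi_{ij}\mathbf e_j$ with independent standard Gaussian $\xi_{ij}$. In each construction, keep at most $m$ of the listed inputs and give each probability $1/(2m)$. The remaining probability goes to an input whose features $\pm\mathbf e_0$ spell out a fixed point of $\mathcal C$.

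First, for $j\in[d-1]$, use the input with $\mathbf e_j$ at every coordinate. Its maximizer is almost surely unique. By (i) and the proof of Corollary 6.5, the label is within distance $c/3$ of the uniformly distributed vector $(\mathbf 1[\xi_{ij}>0])_i$. If the input is unseen, any prediction makes at least $c/2-c/3$ mistakes on average. This gives a lower bound of order $\min\{1,d/m\}$.

Second, for each coordinate $i$ in a block and each $j\in[d-1]$, put $\mathbf e_j$ at $i$ and zero on the rest of the block. Outside the block put $\pm2\mathbf e_0$, with signs matching the fixed coordinates of the subcube from (ii). Leaving this subcube loses at least $2$ in score and gains $|\xi_{ij}|$ at most. For this construction, replace each $\xi_{ij}$ by its sign, so that the gain is at most $1$. The label is then the feasible point of the subcube selected by $\xi_{ij}$. There are at least $cd/4$ such inputs, and each costs $k/2$ mistakes on average when unseen. This gives a lower bound of order $(\ell/c)\min\{1,cd/m\}$. ■

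For $p=1/2$ and $m\ge d$, the optimal learning curve thus has three phases. It falls as $d/m$ until about $cd/\log c$ examples, stays at order $(\log c)/c$ until about $cd$ examples, and then falls as $d\log c/m$. Bound (1) is vacuous until $m$ exceeds $c^2d$.

## 7 Conclusion

We determined, up to absolute constants, the minimax error per output of globally separable problems as a function of their repair profile. One learner attains this rate for all profiles, respects the constraints, and keeps the optimal whole-output guarantee. LO, L+I and IBT can each be worse by a factor of order $c$, however their weights are trained.

The main theorem is statistical: we do not claim that the learner is efficient for general profiles, and we have not optimized its constants. Optimality holds for $\mathcal C^\star$ at every profile and for typical random constraints. Other particular constraints may admit faster rates, and finding the rate for each fixed $\mathcal C$ remains open.

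## References

[Aden-Ali *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proc. FOCS*, 2023.

[Aden-Ali *et al.*, 2024] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proc. COLT*, 2024.

[Bello *et al.*, 2019] K. Bello, A. Ghoshal, and J. Honorio. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.

[Bousquet *et al.*, 2020] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. COLT*, 2020.

[Cortes *et al.*, 2016] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *Proc. NIPS*, 2016.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proc. COLT*, 2014.

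[Ehrenfeucht *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[Fatemi *et al.*, 2026] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[Hanneke and Shaeiri, 2026] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[Mathiasen *et al.*, 2026] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[Nishino *et al.*, 2024] M. Nishino, K. Nakamura, and N. Yasuda. Understanding the impact of introducing constraints at inference time on generalization error. In *Proc. ICML*, 2024.

[Punyakanok *et al.*, 2005] V. Punyakanok, D. Roth, W. Yih, and D. Zimak. Learning and inference over constrained output. In *Proc. IJCAI*, 2005.

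[Rawal and Zhivotovskiy, 2026] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[Rockafellar and Uryasev, 2000] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.

[Samdani and Roth, 2012] R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *Proc. ICML*, 2012.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Vapnik and Chervonenkis, 1974] V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wang *et al.*, 2023] K. Wang, H. He, T. D. Nguyen, P. Kumar, and D. Roth. On regularization and inference with label constraints. In *Proc. ICML*, 2023.
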